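# How much of the GLS gain is feasible? Statistical and computational efficiency bounds for panels with interactive effects and unknown clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how well a panel regression coefficient can be estimated when the errors are correlated within unobserved clusters of at most $m=T^\alpha$ units and $N$ grows polynomially faster than $T$. The variance of oracle GLS is attainable if and only if $\alpha<1$. It is attainable in polynomial time if $\alpha<1/2$. Under the planted clique conjecture, no polynomial-time estimator attains it if $\alpha>1/2$. Under the bipartite form of the conjecture we find the exact loss. If the error covariance has condition number at most a constant $\kappa$, the best worst-case variance in polynomial time is $(1+\kappa)^2/(4\kappa)$ times the oracle variance, which is what one obtains with no weighting at all. If $\kappa$ grows, polynomial-time estimators converge at a slower rate, and we find its exponent.

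*Keywords:* Feasible GLS; Unknown clusters; Interactive effects; Efficiency bound; Planted clique.

## 1. Introduction

Consider the panel regression with interactive effects
$$y_{it}=x_{it}\beta+\lambda_i'f_t+u_{it},\qquad i\le N,\ t\le T,\tag{1.1}$$
or $Y=\beta X+\Lambda F'+U$ in $N\times T$ matrices. Only $Y$ and $X$ are observed, and the $r$ factors and their loadings may be related to $X$. The columns $u_t$ of $U$ are independent, with an unknown covariance matrix $\Sigma$. Let $M_F$ project off the columns of $F$, and put
$$Q(\Sigma,\Lambda)=\Sigma^{-1}-\Sigma^{-1}\Lambda(\Lambda'\Sigma^{-1}\Lambda)^{-1}\Lambda'\Sigma^{-1},\qquad \mathcal I=\operatorname{tr}\{M_FX'Q(\Sigma,\Lambda)X\}.$$
The *oracle variance* $1/\mathcal I$ is the asymptotic variance of generalized least squares (GLS) with $\Sigma$ known.

Bai and Liao (2017) showed that this variance survives when $\Sigma$ is replaced by a thresholded estimate. In a leading example, the units form clusters that the econometrician does not observe. With $m$ nonzero entries in each row of $\Sigma$, their conditions include $m^2\log N=o(T)$, a condition that comes from thresholding. This leaves a basic question open: how much of the gain from GLS can be obtained by *any* method when the pattern of dependence is unknown?

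We answer this question for unknown clusters. The answer depends on whether the method has to run in polynomial time.

### 1.1. Overview of the results

Let $N\approx T^\gamma$ with $\gamma>1$. Suppose clusters have at most $m\approx T^\alpha$ members and the eigenvalues of $\Sigma$ lie in $[1,\kappa]$. Define
$$\psi(\kappa)=\frac{(1+\kappa)^2}{4\kappa}.$$
For fixed $\kappa$, the smallest achievable worst-case ratio of asymptotic mean squared error to oracle variance is as follows.

**Table 1.** Minimax risk relative to oracle GLS.

| Cluster size | All estimators | Polynomial-time estimators |
|---|---|---|
| $\alpha<1/2$ | $1$ | $1$ |
| $1/2<\alpha<1$ | $1$ | $\psi(\kappa)$ |
| $\alpha\ge1$ | $\psi(\kappa)$ | $\psi(\kappa)$ |

The middle entry of the last column rests on the bipartite planted clique conjecture. The other five entries are unconditional. The ordinary planted clique conjecture already implies that no polynomial-time estimator is efficient in the middle row.

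The constant $\psi(\kappa)$ is the classical worst-case inefficiency of unweighted least squares (see Bloomfield and Watson, 1975). In the middle row, therefore, the data are informative enough to deliver the whole gain from GLS, but polynomial-time methods cannot improve on the guarantee of ignoring the correlations. The condition $m^2\ll T$ is statistically unnecessary and computationally sharp.

When $\kappa$ grows, the gap affects the rate of convergence. Within the range (3.1) below, and up to factors $T^{o(1)}$, the two columns become
$$\min\{\kappa,\ 1+m/T\}\qquad\text{and}\qquad\min\{\kappa,\ 1+m/\sqrt T\}.$$

The hard models are ordinary ones. The errors are Gaussian, the regressor is a cohort-by-period treatment dummy, and half of the treated units belong to equicorrelated clusters.

### 1.2. Technical contributions

The main difficulty is the computational lower bound. An estimator of $\beta$ returns one number. It need not estimate $\Sigma$, and any single cluster has a negligible effect on its accuracy.

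We show that every estimator that improves on least squares must implicitly give less weight to clustered units. These weights can be extracted by running the estimator on perturbed data. We then embed a data set containing one hidden cluster in a large simulated panel, and the extracted weights detect that cluster. The argument loses no constant factor, which is why it yields $\psi(\kappa)$ exactly. To start from the ordinary planted clique conjecture, we also need a reduction to Gaussian data that avoids the usual logarithmic loss of signal.

For the upper bounds, we estimate a covariance matrix with unknown blocks at the operator norm rate $\sqrt{m/T}$, up to logarithms, when $\kappa$ is bounded. The blocks need not be identifiable. We also show that any consistent weight matrix computed on a few held-out periods gives the oracle variance.

### 1.3. The literature

Least squares with interactive effects is studied by Bai (2009) and Moon and Weidner (2015). The weight matrix of Bai and Liao (2017) builds on Bickel and Levina (2008) and Fan et al. (2013). Cai and Zhou (2012) show that the thresholding rate $m\sqrt{\log N/T}$ is minimax over general sparse matrices.

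Bai et al. (2019a) extend feasible GLS to serial correlation, and note that their estimator needs $N=o(T)$ when errors are skewed. Unknown clusters or blocks are treated by Bai et al. (2019b), Broto et al. (2019) and Cai (2021). These papers give sufficient conditions for particular procedures.

Planted clique lower bounds for sparse principal components begin with Berthet and Rigollet (2013). See also Wang et al. (2016), Gao et al. (2017), Brennan et al. (2018) and Brennan and Bresler (2019). They concern detecting or estimating a sparse vector. Moitra and Wein (2023) and Nagda and Wein (2026) study exact error rates of computationally efficient tests in the spiked Wigner model. We know of no published result giving the polynomial-time efficiency bound for a regression coefficient.

We borrow several devices:

- The small held-out sample follows Bickel (1982), and the use of cross-sectional averages as factor proxies follows Pesaran (2006).
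- Extracting weights from an estimator is a computational counterpart of Klaassen (1987).
- Surrounding a planted structure with simulated ones appears in Kothari et al. (2023), and embedding a small instance in a large one in Hirahara and Shimizu (2024).
- Lemma A.6 combines the entrywise randomization of Ma and Wu (2015), the random rotations of Brennan et al. (2018), and moment matching as in Diakonikolas et al. (2017).

Section 2 defines the estimators, Section 3 lists the assumptions, and Section 4 states the results. Proofs are in the Appendix.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\langle A,B\rangle=\operatorname{tr}A'B$. The singular values of $A$ are $s_1(A)\ge s_2(A)\ge\cdots$, and $P_A=I-M_A$. For $A\succeq0$, let $|v|_A=(v'Av)^{1/2}$. The indicator vector of a set $\mathcal C$ is $1_{\mathcal C}$. Constants $c,C$ do not depend on $T$.

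## 2. Estimation with unknown clusters

### 2.1. The main algorithm

**Algorithm A.**

*Step 1.* Draw $T_0=\lfloor T/\log T\rfloor$ training periods at random without replacement. Subscript 0 refers to these periods and subscript 1 to the others.

*Step 2.* From the training periods compute $\tilde\beta$, $\hat\Lambda$ and a working covariance $\Omega$, as in Section 2.2. Put $\hat Q=Q(\Omega,\hat\Lambda)$.

*Step 3.* For real $b$, let $\hat F(b)=(Y_1-bX_1)'\hat\Lambda$ and $M(b)=M_{\hat F(b)}$. Define
$$g(b)=\langle\hat QX_1M(b),\,Y_1-bX_1\rangle,\qquad J(b)=\langle\hat QX_1M(b),\,X_1\rangle.$$

*Step 4.* Starting from $\tilde\beta$, apply the map $b\mapsto b+g(b)/J(b)$ a total of $\lceil\log NT\rceil$ times. Call the result $\hat\beta(\Omega)$.

If a required inverse does not exist, the algorithm returns zero.

### 2.2. Computing the initial estimator and the weight matrix

Let $(\tilde\beta,\tilde\Gamma)$ minimize $\|Y_0-bX_0-\Gamma\|_F$ over $b\in\{j/N:j\in\mathbb Z,\ |j|\le N\}$ and $\operatorname{rank}\Gamma\le r$. This takes one singular value decomposition per grid point. Let $\hat\Lambda$ and $\tilde F$ contain the $r$ leading left and right singular vectors of $Y_0-\tilde\beta X_0$. Put
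$$\hat U=(Y_0-\tilde\beta X_0)M_{\tilde F},\qquad S=\hat U\hat U'/T_0,\qquad\omega=(\log T)^2/\sqrt T.$$

We use three working covariances. The first is $\Omega=I$. The second is obtained by thresholding:
$$\Omega_{\rm TH}=\big(S_{ij}1\{|S_{ij}|>\omega\}\big)_{i,j\le N}+2m\omega I.$$

The third searches over partitions. For a partition $\mathcal B$ of the units, let $A^{\mathcal B}$ be the matrix $A$ with all entries between different blocks set to zero. Define
$$\operatorname{dist}_m(A,B)=\sup\big\{\big||v|_A-|v|_B\big|:\ \|v\|=1,\ v\text{ has at most }m\text{ nonzero entries}\big\}.$$
Let $\hat{\mathcal B}$ minimize $\operatorname{dist}_m(S,S^{\mathcal B})$ over partitions with blocks of size at most $m$. The minimum distance weight is
$$\Omega_{\rm MD}=S^{\hat{\mathcal B}}+25m\omega^2I.$$
The first two choices give polynomial-time estimators. The third uses exhaustive search.

## 3. Assumptions

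### 3.1. Regularity conditions

The number of factors $r\ge1$ is fixed and known. Let $T\to\infty$ with
$$N=\lfloor T^\gamma\rfloor,\quad m=\lfloor T^\alpha\rfloor,\quad\kappa=\kappa_0T^\nu,\qquad 0\le\nu<\min\Big\{\frac12,\frac{\gamma-1}3\Big\},\tag{3.1}$$
where $\gamma>1$, $0\le\alpha\le\gamma$ and $\kappa_0>1$. The case $\nu=0$ is the usual one of bounded eigenvalues. Fix a constant $C_0\ge25r^2$.

**Assumption 3.1.** We have $u_t=\Sigma^{1/2}e_t$. The $e_t$ are i.i.d. with mean zero and identity covariance, and $E\exp(v'e_t)\le\exp(C_0\|v\|^2)$ for all $v$.

**Assumption 3.2.** The matrices $X,\Lambda,F$ are nonrandom, $|\beta|\le1$, and:

(i) $|x_{it}|,\|\lambda_i\|,\|f_t\|\le C_0$;

(ii) $\Lambda'\Lambda\succeq(N/C_0)I$ and $F'F\succeq(T/C_0)I$;

(iii) $\sum_{j>2r}s_j(X)^2\ge NT/C_0$ and $\mathcal I\ge\operatorname{tr}(X'\Sigma^{-1}X)/C_0$.

Part (iii) says that the interactive effects do not absorb the regressor. When $\nu=0$, its second inequality follows from the first with a different constant.

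### 3.2. Sparsity condition on $\Sigma$

**Assumption 3.3.** There is a partition $\mathcal A$ with blocks of size at most $m$ such that $\Sigma=\Sigma^{\mathcal A}$. Moreover $I\preceq\Sigma\preceq\kappa I$ and $\Sigma_{ii}\le C_0$.

Nonzero covariances may be arbitrarily small. Let $\mathcal P_T$ be the set of models satisfying Assumptions 3.1–3.3. Estimators may be randomized and may use $r$, $m$ and $\kappa$.

### 3.3. Computational hypotheses

Polynomial-time procedures may use randomness, and advice of polynomial length that depends only on the problem size. As is customary in this literature, we treat real arithmetic and draws from the continuous distributions below as exact. Ma and Wu (2015) discuss rounding. The *advantage* of a test is its power minus its size.

**Hypothesis PC (planted clique).** Let $n\to\infty$ and $k=o(\sqrt n)$. Under the null, a graph on $n$ vertices has independent edges with probability $1/2$. Under the alternative, a uniformly chosen set of $k$ vertices is then made complete. No polynomial-time test has advantage bounded away from zero.

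**Hypothesis BPC (bipartite planted clique).** Let $n_1,n_2\to\infty$ with $\log n_1\asymp\log n_2$, and let $k_i\le n_i^{1/2-\epsilon}$ for some fixed $\epsilon>0$. Under the null, an $n_1\times n_2$ matrix has independent Bernoulli$(1/2)$ entries. Under the alternative, a uniformly chosen $k_1\times k_2$ submatrix is then set to one. No polynomial-time test has advantage bounded away from zero.

Both are unproved conjectures in common use. Brennan and Bresler (2020, Section 2) discuss them and the evidence for them. We use them only where they are named.

## 4. Limiting distribution and efficiency bounds

The first result reduces the behaviour of $\hat\beta(\Omega)$ to a comparison of $\Omega$ with $\Sigma$.

**Proposition 4.1.** *Let $\Omega$ depend only on the training periods. Suppose that $a\Sigma\preceq\Omega\preceq aK\Sigma$ with probability tending to one uniformly over $\mathcal P_T$, for nonrandom sequences $a>0$ and $1\le K\le\kappa$. Then, uniformly over $\mathcal P_T$,*
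$$\hat\beta(\Omega)-\beta=(1+o_P(1))\,\xi+o_P(\mathcal I^{-1/2}).$$
*Given the training data, $\xi$ is linear in $U_1$, and its variance $\sigma_\xi^2$ satisfies*
$$1-o_P(1)\le\mathcal I\sigma_\xi^2\le(1+o_P(1))\,\psi(K).$$
*If $K$ is bounded, then $\xi/\sigma_\xi\to^d\mathcal N(0,1)$. If $a\to1$ and $K\to1$, then $J(\hat\beta(\Omega))/\mathcal I\to^P1$.*

**Theorem 4.1.** *Let $\hat\beta=\hat\beta(\Omega_{\rm MD})$ with $\alpha<1$, or $\hat\beta=\hat\beta(\Omega_{\rm TH})$ with $\alpha<1/2$. Uniformly over $\mathcal P_T$,*
$$\sqrt{\mathcal I}(\hat\beta-\beta)\to^d\mathcal N(0,1),\qquad J(\hat\beta)/\mathcal I\to^P1.$$

**Remark 4.1.** Here $N$ may be any power of $T$ above one, and the errors may be skewed. The theorem does not need the condition $N=o(T^2)$, the separation of small and large covariances, or the high-level Assumption 3.6 of Bai and Liao (2017). It does not cover $N\le T$.

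To compare arbitrary estimators, define for a positive sequence $\ell_T$
$$\mathcal R(\hat\beta;\ell_T)=\lim_{M\to\infty}\limsup_{T\to\infty}\sup_{\mathcal P_T}E\min\big\{\mathcal I(\hat\beta-\beta)^2/\ell_T,\ M\big\}.$$
The *relative risk* is $\mathcal R(\hat\beta)=\mathcal R(\hat\beta;1)$. The *loss exponent* is $\mathcal E(\hat\beta)=\inf\{s:\mathcal R(\hat\beta;T^s)=0\}$. The truncation at $M$ ensures that our lower bounds are not driven by rare events.

**Theorem 4.2.** *Let $\nu=0$.*

*(i) The minimum of $\mathcal R(\hat\beta)$ over all estimators is $1$ if $\alpha<1$, and $\psi(\kappa)$ if $\alpha\ge1$.*

*(ii) The minimum over polynomial-time estimators is $1$ if $\alpha<1/2$, and $\psi(\kappa)$ if $\alpha\ge1$. Under Hypothesis BPC, it is $\psi(\kappa)$ for every $\alpha>1/2$.*

*Whenever the minimum is $\psi(\kappa)$, it is attained by the unweighted estimator $\hat\beta(I)$.*

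**Theorem 4.3.** *Let $\nu>0$. The minimum of $\mathcal E(\hat\beta)$ over all estimators is*
$$\min\{\nu,\ (\alpha-1)_+\}.$$
*Under Hypothesis BPC, the minimum over polynomial-time estimators is*
$$\min\{\nu,\ (\alpha-\tfrac12)_+\}.$$

For example, take $\alpha=0.9$, $\nu=0.4$ and $\gamma=2.5$. Exhaustive search attains the oracle variance, while every polynomial-time estimator loses a factor $T^{0.4-o(1)}$ in the worst case.

**Theorem 4.4.** *Under Hypothesis PC, if $\alpha>1/2$, every polynomial-time estimator has $\mathcal R(\hat\beta)>1$.*

**Remark 4.2.** The lower bounds require no linearity, regularity or asymptotic normality of the estimator. They remain true if $\Lambda$ and $F$ are known and the errors are known to be Gaussian. They also apply to any larger class of covariances, such as those with at most $m$ nonzero entries per row.

## 5. Conclusion

With unknown clusters, oracle efficiency is statistically possible up to clusters of size about $T$. Under planted clique hypotheses, it is computationally possible only up to size about $\sqrt T$. Thresholding, or no weighting when that has the better guarantee, is then minimax among polynomial-time methods. This holds in the constant when eigenvalues are bounded and in the exponent when they grow.

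These are worst-case statements. Large clusters with strong pairwise correlations can still be found quickly. We have not determined the polynomial-time constant at $\alpha=1/2$, and we have not treated serial correlation or several regressors.

## Appendix A. Proofs

In Sections A.1 and A.2 we argue along an arbitrary sequence of models in $\mathcal P_T$, which gives uniformity. By (3.1),
$$\kappa\omega\to0,\qquad\kappa^2/T_0\to0,\qquad\kappa^3T/N\to0.\tag{A.1}$$

### A.1. The training sample and the weight matrices

We use the matrix deviation inequality (Vershynin, 2018, Theorem 9.1.1). Under Assumption 3.1, for every bounded set $\mathcal V\subset\mathbb R^N$ it gives
$$E\sup_{v\in\mathcal V}\big|\|U_0'v\|-\sqrt{T_0}\,|v|_\Sigma\big|\le C\,E\sup_{v\in\mathcal V}|v'z|,\qquad z\sim\mathcal N(0,\Sigma).\tag{A.2}$$
For the Euclidean unit ball the right side is $O(\sqrt N)$, so $\|U_0\|=O_P(\sqrt N)$. For the $\ell_1$ unit ball it is $O(\sqrt{\log N})$.

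**Lemma A.1.** *With probability tending to one,*
$$F_0'F_0\succeq cT_0I,\qquad F_1'F_1\succeq cTI,\qquad\sum_{j>2r}s_j(X_0)^2\ge cNT_0.$$
*Also $\mathcal I_1/\mathcal I\to^P1$, where $\mathcal I_1=\operatorname{tr}\{M_{F_1}X_1'Q(\Sigma,\Lambda)X_1\}$.*

**Proof.** Let $x_t$ be column $t$ of $X$. The terms $f_tf_t'$, $x_tx_t'/N$ and $\|x_t\|^2/N$ are bounded in Frobenius norm. Their training averages therefore differ from their full averages by $O_P(T_0^{-1/2})$. The first three claims follow, since $\sum_{j>2r}s_j^2$ is a trace minus $2r$ eigenvalues.

Let $Z=Q(\Sigma,\Lambda)^{1/2}XM_F$. Then $\mathcal I=\|Z\|_F^2$ and $\mathcal I_1=\|Z_1M_{F_1}\|_F^2$. Since $ZF=0$, we have $Z_1F_1=-Z_0F_0$, so $\|Z_1P_{F_1}\|_F\le C\|Z_0\|_F$. Hence $0\le\mathcal I-\mathcal I_1\le C\|Z_0\|_F^2$. Finally $E\|Z_0\|_F^2=(T_0/T)\mathcal I$. □

**Lemma A.2.** *The quantities $|\tilde\beta-\beta|$, $\|P_{\hat\Lambda}-P_\Lambda\|$ and $\|P_{\tilde F}-P_{F_0}\|$ are $O_P(T_0^{-1/2})$. Moreover*
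$$\sup_{v\ne0}\frac{\big||v|_S-|v|_\Sigma\big|}{\|v\|_1}=o_P(\omega).\tag{A.3}$$

**Proof.** Let $\Delta=(\beta-\tilde\beta)X_0+\Lambda F_0'-\tilde\Gamma$. Comparing the minimizer with $\Lambda F_0'$ and the grid point nearest $\beta$ gives
$$\|\Delta\|_F^2\le2|\langle\Delta,U_0\rangle|+O_P(1).$$
The matrix $\Lambda F_0'-\tilde\Gamma$ has rank at most $2r$. Lemma A.1 therefore gives $\|\Delta\|_F\ge c|\tilde\beta-\beta|\sqrt{NT_0}$, and then $\|\Lambda F_0'-\tilde\Gamma\|_F\le C\|\Delta\|_F$. It follows that
$$|\langle\Delta,U_0\rangle|\le C\|\Delta\|_F\Big(\frac{|\langle X_0,U_0\rangle|}{\sqrt{NT_0}}+\|U_0\|\Big)=\|\Delta\|_F\,O_P(\sqrt N).$$
Thus $\|\Delta\|_F=O_P(\sqrt N)$. The three rates follow because $s_r(\Lambda F_0')\ge c\sqrt{NT_0}$.

Let $x_i$ and $u_i$ be row $i$ of $X_0$ and $U_0$, written as columns. Row $i$ of $\hat U-U_0$ is
$$(\beta-\tilde\beta)M_{\tilde F}x_i+M_{\tilde F}F_0\lambda_i-(P_{\tilde F}-P_{F_0})u_i-P_{F_0}u_i.$$
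By (A.2), $\max_i\|u_i\|=O_P(\sqrt{T_0})$. So the first three terms have norm $O_P(1)$ uniformly in $i$. The last has norm $O_P(\sqrt{\log N})$ uniformly in $i$, by a sub-Gaussian union bound.

Hence $\|(\hat U-U_0)'v\|\le O_P(\sqrt{\log N})\|v\|_1$ for all $v$. Combining this with (A.2) proves (A.3), since $\sqrt{\log N/T_0}=o(\omega)$. □

**Lemma A.3.** *With probability tending to one, $a\Sigma\preceq\Omega\preceq aK\Sigma$ in each of the following cases:*

*(i) $\Omega=I$, with $a=1/\kappa$ and $K=\kappa$;*

*(ii) $\Omega=\Omega_{\rm TH}$, with $a=1$ and $K=1+4m\omega$;*

*(iii) $\Omega=\Omega_{\rm MD}$, with $a=\max\{\frac12,(1-5\delta)_+^2\}$ and $K=(1+10\delta)^2/a$, where $\delta=\sqrt m\,\omega$.*

**Proof.** Part (i) restates the eigenvalue bounds.

For (ii), polarization and (A.3) give $\max_{i,j}|S_{ij}-\Sigma_{ij}|\le\omega$ with probability tending to one. The thresholded matrix then vanishes wherever $\Sigma$ does, and has error at most $2\omega$ elsewhere. Its operator norm error is at most $2m\omega$. The claim follows from $I\preceq\Sigma$.

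For (iii), let $\mathcal B$ be any partition with blocks of size at most $m$. The triangle inequality in $\ell_2$, applied across blocks, gives
$$\operatorname{dist}_N(A^{\mathcal B},B^{\mathcal B})\le\operatorname{dist}_m(A,B)\le\operatorname{dist}_N(A,B).\tag{A.4}$$
By (A.3), $\operatorname{dist}_m(S,\Sigma)\le\delta$ with probability tending to one. Since $\Sigma^{\mathcal A}=\Sigma$, (A.4) gives $\operatorname{dist}_m(S,S^{\mathcal A})\le2\delta$. The minimizer $\mathcal B=\hat{\mathcal B}$ therefore satisfies $\operatorname{dist}_m(S^{\mathcal B},\Sigma)\le3\delta$.

Now $(\Sigma^{\mathcal B})^{\mathcal A}=\Sigma^{\mathcal B}$. Applying (A.4) to each term,
$$\begin{aligned}\operatorname{dist}_N(S^{\mathcal B},\Sigma)&\le\operatorname{dist}_N(S^{\mathcal B},\Sigma^{\mathcal B})+\operatorname{dist}_N\big((\Sigma^{\mathcal B})^{\mathcal A},(S^{\mathcal B})^{\mathcal A}\big)+\operatorname{dist}_N\big((S^{\mathcal B})^{\mathcal A},\Sigma^{\mathcal A}\big)\\&\le\delta+\delta+3\delta.\end{aligned}$$
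Since $\|v\|\le|v|_\Sigma$, we obtain $(1-5\delta)|v|_\Sigma\le|v|_\Omega\le(1+10\delta)|v|_\Sigma$. Also $|v|_\Sigma\le|v|_{S^{\mathcal B}}+5\delta\|v\|\le\sqrt2\,|v|_\Omega$. □

### A.2. Proofs of Proposition 4.1 and Theorem 4.1

Rescaling $\Omega$ does not change the estimator, so take $a=1$. We drop the subscript 1 from $Y,X,F,U$. Inequalities below hold with probability tending to one. Define
$$\hat{\mathcal I}=\operatorname{tr}\{M_FX'Q(\Sigma,\hat\Lambda)X\},\qquad J=\operatorname{tr}(M_FX'\hat QX),\qquad s=\|\Sigma^{1/2}\hat QXM_F\|_F.$$

*Step 1: variances.* We have $Q(\Sigma,\Lambda)=\Sigma^{-1/2}M_{\Sigma^{-1/2}\Lambda}\Sigma^{-1/2}$. Multiplying two subspaces by $\Sigma^{-1/2}$ increases the sine of their largest angle by a factor of at most $\sqrt\kappa$. Thus
$$\big|\hat{\mathcal I}^{1/2}-\mathcal I_1^{1/2}\big|\le O_P(\sqrt{\kappa/T_0})\,\|\Sigma^{-1/2}X\|_F=o_P(\mathcal I^{1/2}),$$
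and $\hat{\mathcal I}/\mathcal I\to^P1$.

Let the columns of $O$ be an orthonormal basis of the orthogonal complement of $\hat\Lambda$. Then $\hat Q=O(O'\Omega O)^{-1}O'$, and likewise for $Q(\Sigma,\hat\Lambda)$. Diagonalizing $O'\Omega O$ and $O'\Sigma O$ simultaneously shows that $J/\hat{\mathcal I}$ and $s^2/\hat{\mathcal I}$ are the first two moments of a variable $x\in[1/K,1]$. From $(1-x)(x-1/K)\ge0$ we get the Kantorovich inequality
$$Ex^2\le(1+1/K)Ex-1/K\le\psi(K)(Ex)^2.$$
Hence
$$\hat{\mathcal I}/K\le J\le\hat{\mathcal I},\qquad1\le\hat{\mathcal I}s^2/J^2\le\psi(K).\tag{A.5}$$
We also have $\hat Q^2\preceq\hat Q\Sigma\hat Q\preceq\hat Q\preceq\Sigma^{-1}$. By Assumption 3.2,
$$\operatorname{tr}X'\hat QX\le C\mathcal I\le CKJ,\qquad\|X\|_F^2\le C\kappa KJ,\qquad cNT/\kappa\le\mathcal I\le CNT.\tag{A.6}$$

*Step 2: eliminating the factors.* Write $\hat F(b)=F\Lambda'\hat\Lambda+(\beta-b)X'\hat\Lambda+U'\hat\Lambda$. The first term has $r$th singular value at least $c\sqrt{NT}$. The last has norm $O_P(\sqrt{\kappa T})$, because $U$ is independent of $\hat\Lambda$. So, uniformly on $|b-\beta|\le\omega$,
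$$\|M(b)-M_F\|\le C|b-\beta|+O_P(\sqrt{\kappa/N})=o_P(1/K).\tag{A.7}$$
By (A.6), $J(b)=(1+o_P(1))J$ uniformly on this interval.

Put $L=\Lambda(\hat\Lambda'\Lambda)^{-1}$ and $\Pi=I-L\hat\Lambda'$. Then $\Pi\Lambda=0$, and $L-\hat\Lambda=M_{\hat\Lambda}L$ has norm $O_P(T_0^{-1/2})$. We have the exact identity
$$Y-bX=L\hat F(b)'+\Pi\{(\beta-b)X+U\}.$$
Since $M(b)\hat F(b)=0$ and $\hat\Lambda'\hat Q=0$, it follows that
$$g(b)=\langle BM(b),\,(\beta-b)X+U\rangle,\qquad B=\Pi'\hat QX=\hat QX-\hat\Lambda(L-\hat\Lambda)'\hat QX.$$
The matrix $B$ is fixed given the training data. For every vector $z$,
$$\|\Sigma^{1/2}(B-\hat QX)z\|\le\sqrt\kappa\,\|L-\hat\Lambda\|\,\|\hat QXz\|\le o_P(1)\,\|\Sigma^{1/2}\hat QXz\|.\tag{A.8}$$
Define $\xi=\langle BM_F,U\rangle/J$. By (A.8), $\sigma_\xi=(1+o_P(1))s/J$, so (A.5) gives the variance bounds.

*Step 3: expansion.* By (A.6) and (A.1),
$$|\langle BM(b),X\rangle-J(b)|\le\|L-\hat\Lambda\|\,J(b)^{1/2}\|X\|_F=O_P(\sqrt{\kappa K/T_0})\,J=o_P(J).$$
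The conditional mean of $\|B'U\|_F^2$ is at most $T\|\Sigma^{1/2}B\|_F^2\le CT\mathcal I$. The matrix $M(b)-M_F$ has rank at most $2r$. So (A.7) yields
$$\begin{aligned}\frac{|\langle B(M(b)-M_F),U\rangle|}{J}&\le\Big(|b-\beta|+\sqrt{\kappa/N}\Big)\,O_P\big(K\sqrt{T/\mathcal I}\big)\\&=o_P(1)|b-\beta|+o_P(\mathcal I^{-1/2}).\end{aligned}$$
Therefore, uniformly on $|b-\beta|\le\omega$,
$$b+\frac{g(b)}{J(b)}-\beta=o_P(1)(b-\beta)+(1+o_P(1))\xi+o_P(\mathcal I^{-1/2}).\tag{A.9}$$
The quantities $\tilde\beta-\beta$, $\xi$ and $\mathcal I^{-1/2}$ are $o_P(\omega)$, so all iterates stay in this interval. By (A.9), the penultimate iterate is within $C/(NT)+C|\xi|+o_P(\mathcal I^{-1/2})$ of $\beta$. One more application of (A.9) gives the expansion.

*Step 4: normality.* Given the training data, $J\xi$ is a sum of independent terms, one per period, with bounded standardized fourth moments. Each column of $XM_F$ has squared norm $O(N)$, so by (A.8) each term has variance $O(N)$. The total variance is at least $cNT/(\kappa K^2)$. For bounded $K$, Lyapunov's condition follows from $\kappa/T\to0$.

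The last assertion of the proposition follows from (A.5) and $J(b)=(1+o_P(1))J$. In both cases of Theorem 4.1, Lemma A.3 gives $a\to1$ and $K\to1$, so that theorem follows as well. □

### A.3. A submodel for the lower bounds

Put $p=2r+1$. Take $n$ treated units, with $n/N\to1/2$, divided into $p$ equal cohorts. Take $p+r$ disjoint windows of $T_w=\lfloor T/(p+r)\rfloor$ periods each. The submodel is as follows.

- The regressor is one for cohort $j$ during window $j\le p$, and zero otherwise.
- The factors are the indicators of the last $r$ windows.
- Treated units have zero loadings. Untreated units form $r$ nearly equal groups, and group $j$ has loading one on factor $j$ and zero on the others.
- Errors are Gaussian. Those of untreated units are i.i.d. $\mathcal N(0,1)$ and independent of the rest. Different cohorts are independent.

From now on $\Sigma$ is the $n\times n$ covariance matrix of the treated units. Since $XF=0$ and the loadings vanish on treated units, $\mathcal I=T_w\,1'\Sigma^{-1}1$, with no information lost to the factors. Assumptions 3.1 and 3.2 hold for large $T$.

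Multiply the rows of cohort $j$ on the right by an orthogonal matrix whose first column is the normalized indicator of window $j$. The treated data become
$$y\sim\mathcal N(b1,\Sigma),\quad b=\sqrt{T_w}\,\beta,\qquad W=\text{a matrix of }T-1\text{ i.i.d. }\mathcal N(0,\Sigma)\text{ columns},\tag{A.10}$$
with $y$ and $W$ independent. This transformation can be reversed, and the untreated rows simulated, in polynomial time. So any estimator $\hat\beta$ gives a randomized estimator $\hat b(y,W)=\sqrt{T_w}\hat\beta$ of comparable running time, and
$$\mathcal I(\hat\beta-\beta)^2=(1'\Sigma^{-1}1)(\hat b-b)^2.$$

For $0\le\theta\le\kappa-1$, put
$$d=\frac\theta{2+\theta},\qquad V=1+\frac\theta2=\frac1{1-d},\qquad\text{so that }\psi(1+\theta)=\frac1{1-d^2}.$$
To interpret these, suppose half of the units are independent and half lie in clusters of size $k$ with covariance $I+(\theta/k)11'$. The average of $y$ then has variance $V/n$, and GLS has variance $(1+d)/n$.

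Say that a prior on $\Sigma$ has *tolerance* $\varepsilon$ if, with probability at least $1-1/T$, Assumption 3.3 holds and
$$1'\Sigma^{-1}1\ge\frac n{(1+d)(1+\varepsilon)}.$$
Let $1\le A\le\log T$, and draw $b\sim\mathcal N(0,A^2V/n)$ independently of $\Sigma$. Let $f$ be $\hat b$ truncated at $\pm A^2\sqrt{V/n}$. For large $T$ we have $|f|\le1$.

**Lemma A.4.** *For a prior with tolerance $\varepsilon$ and all large $T$,*
$$\frac nVE(f-b)^2\le(1+\varepsilon)\sup_{\mathcal P_T}E\min\Big\{\frac{\mathcal I(\hat\beta-\beta)^2}{\psi(1+\theta)},\ 4A^4\Big\}+\frac CA.$$

**Proof.** If $|b|\le A^2\sqrt{V/n}$, then $|\beta|\le1$ and $n(f-b)^2/V\le\min\{n(\hat b-b)^2/V,4A^4\}$. This gives the first term when $\Sigma$ has the stated properties. Other values of $\Sigma$ contribute at most $4A^4/T$.

For larger $|b|$ we have $|f-b|\le2|b|$. This case contributes at most $4A^2E[z^21\{|z|>A\}]\le C/A$, where $z\sim\mathcal N(0,1)$. □

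In particular, suppose $\varepsilon\to0$ and $A\to\infty$ slowly enough. Then
$$\limsup_T\frac nVE(f-b)^2\le\mathcal R(\hat\beta;\psi(1+\theta)).\tag{A.11}$$
For $\Sigma=I$ and $\theta=0$, the Bayes risk for a normal mean gives $nE(f-b)^2\ge A^2/(1+A^2)$. Hence $\mathcal R(\hat\beta)\ge1$ for every estimator.

### A.4. The statistical lower bound

**Lemma A.5.** *Let $\theta=\theta_0T^{\nu'}$, with $0<\theta_0<\kappa_0-1$ and $0\le\nu'\le\min\{\nu,\alpha-1\}$. Every estimator has $\mathcal R(\hat\beta;\psi(1+\theta))\ge1$.*

**Proof.** Put
$$k=\lfloor T^{1+\nu'}/2\rfloor,\qquad\rho=\theta/k,\qquad G=\lfloor N/(4pk)\rfloor,\qquad n=2pGk.$$
Then $\rho T=O(1)$ and $V/G\to0$.

Each cohort has $G$ clusters. Independently, each unit is a singleton with probability $1/2$, and otherwise joins a uniformly chosen cluster of its cohort. Every unit has variance $1+\rho$, and distinct members of a cluster have covariance $\rho$. By Bernstein's inequality, all cluster sizes are $(1+o(1))k$ with probability at least $1-1/T$. The prior therefore has tolerance $o(1)$.

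Give each cluster an independent effect $g_{\mathcal C}\sim\mathcal N(0,I_T)$. Let $\phi$ and $\bar\phi$ be the densities of $\mathcal N(0,I_T)$ and $\mathcal N(0,(1+\rho)I_T)$, and let $\mathbf e$ be the first coordinate vector. Given $b$ and the effects, the rows of $(y,W)$ are independent. In a given cohort they have density $\pi(x-b\mathbf e)$, where
$$\pi=\frac{\bar\phi+q}2,\qquad q(x)=\frac1G\sum_{\mathcal C}\phi(x-\sqrt\rho\,g_{\mathcal C}).$$

We apply the van Trees argument (Gill and Levit, 1995) along the direction $\dot b=1$, $\dot g_{\mathcal C}=-2d\,\mathbf e/\sqrt\rho$. Let $\mathcal S$ be the derivative in this direction of the log joint density of $b$, the effects and the data. Integration by parts gives $E[(f-b)\mathcal S]=1$, so $E(f-b)^2\ge1/E\mathcal S^2$. Moreover
$$E\mathcal S^2=\frac n{A^2V}+\frac{2nd^2}\theta+nE\int\frac{\dot\pi^2}\pi,\qquad\dot\pi=-(1-d)\,\partial_1\bar\phi-(\tfrac12-d)\,\partial_1(q-\bar\phi).$$

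The function $q$ is an average of $G$ i.i.d. functions with mean $\bar\phi$. Put $t=\rho/(1+\rho)$. By Mehler's formula, the normalized Hermite coefficient of $\phi(\cdot-\sqrt\rho g)/\bar\phi$ with multi-index $j$ has mean square $t^{|j|}$. Hence
$$E\int\frac{(q-\bar\phi)^2}{\bar\phi}\le\frac1G\sum_jt^{|j|},\qquad E\int\frac{\{\partial_1(q-\bar\phi)\}^2}{\bar\phi}\le\frac1{G(1+\rho)}\sum_j(j_1+1)t^{|j|}.$$
Both bounds equal $(1+\rho)^T/G=O(1/G)$.

Since $\bar\phi/\pi\le1+|q/\bar\phi-1|$, the Cauchy–Schwarz inequality gives $E\int(\partial_1\bar\phi)^2/\pi\le1+O(G^{-1/2})$. Using $\pi\ge\bar\phi/2$ for the second term of $\dot\pi$, we get
$$E\int\dot\pi^2/\pi\le\{1-d+O(G^{-1/2})\}^2=(1-d)^2+o(1/V).$$
Finally $2d^2/\theta+(1-d)^2=1-d=1/V$. So $E\mathcal S^2\le(1+o(1))n/V$ when $A\to\infty$, and (A.11) completes the proof. □

### A.5. From an improvement on least squares to detection

Given an integer $k$ and $\rho>0$, put $\theta=k\rho$, $G=\lfloor N/(4pk)\rfloor$ and $n=2pGk$. In each cohort, place $G$ disjoint clusters of size $k$ uniformly at random. The remaining half of the units are singletons. Let
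$$\Sigma=I+\operatorname{diag}(\tau_1,\dots,\tau_n)+\rho\sum_{\mathcal C}1_{\mathcal C}1_{\mathcal C}',\tag{A.12}$$
where the $\tau_i$ are i.i.d. exponential with mean $(\log T)^{-4}$. These small random variances prevent a unit's own variance from revealing whether it is clustered.

Put $\varepsilon=2(\log N)(\log T)^{-4}$. Then $\max_i\tau_i\le\varepsilon$ with probability at least $1-1/N$. So this prior has tolerance $\varepsilon$ whenever $k\le m$ and $1+\theta+\varepsilon\le\kappa$.

**Proposition A.1.** *Fix $c\in(0,1/2)$ and $\eta\in(0,1)$. Suppose that $\theta\le\kappa-1$, $A\le\log T$, $Ad^2\to\infty$, and*
$$T^c\le k\le n_1=o(N),\qquad V\rho\le T^{-c},\qquad n_1^2\le NkT^{1/2-c}.\tag{A.13}$$
*Let $f$ be a polynomial-time estimator in (A.10) with $|f|\le1$. Suppose that, under (A.12) and $b\sim\mathcal N(0,A^2V/n)$,*
$$\frac nVE(f-b)^2\le1-\eta d^2.\tag{A.14}$$
*Then there is a polynomial-time test, based on $3T$ i.i.d. vectors in $\mathbb R^{n_1}$, with the following properties for large $T$:*

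*(i) under $\mathcal N(0,I)$, it rejects with probability at most $\exp\{-(\log T)^2/8\}$;*

*(ii) under $\mathcal N(0,I+2\rho1_{\mathcal C}1_{\mathcal C}')$, for any $\mathcal C$ with $|\mathcal C|=k$, it rejects with probability at least $\eta^2/40$.*

**Proof.** The hypotheses imply $d^2\ge1/\log T$ for large $T$.

Modify $f$ so that it first permutes the cohorts, and the units within each cohort, uniformly at random. The Bayes risk is unchanged. It is now the same for every placement of the clusters, so we may fix a placement.

*Step 1: the implicit weights.* Let $Z=(Z_0,z_1,\dots,z_T)$, where $Z_0$ has $T-1$ columns. Given $\tau$, let all $2T-1$ columns be i.i.d. $\mathcal N(0,\Sigma-I/2)$. Let the vector $\zeta$ and the $n\times(T-1)$ matrix $\Xi$ have independent $\mathcal N(0,1/2)$ entries. For each $j$, the pair $(b1+z_j+\zeta,\ Z_0+\Xi)$ has the law (A.10). Define
$$h_j=2n\,E\big[\zeta\{f(b1+z_j+\zeta,\ Z_0+\Xi)-b\}\,\big|\,Z\big],\qquad H=\frac1T\sum_{j=1}^Th_j.$$
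As a function of $Z$, the vector $H$ depends on neither the placement nor $\tau$. It is equivariant under the permutations above.

The variables $\sqrt2\,\zeta_i$ are orthonormal. Bessel's inequality and (A.14) therefore give
$$E\|h_j\|^2\le2n^2E(f-b)^2\le2nV.$$
By symmetry, the $n/2$ singleton coordinates of $h_j$ have a common distribution, and so do the $n/2$ clustered ones. Hence each coordinate of $h_j$ and of $H$ has second moment at most $4V$.

Given $(Z_0,\tau)$, the $h_j$ are i.i.d. Call their conditional mean $w$. Let $\mu_s$ and $\mu_c$ be the values of $EH_i=Ew_i$ for singletons and for clustered units. Write $\bar w_{\mathcal C}$ and $\bar H_{\mathcal C}$ for averages over a cluster. Then
$$\operatorname{var}\bar H_{\mathcal C}\le\operatorname{var}\bar w_{\mathcal C}+4V/T.\tag{A.15}$$

*Step 2: clustered units receive less weight.* Condition on $(Z_0,\tau)$. Put $u=z_1+\zeta$ and $y=b1+u$. Let $\varphi(y)$ be $f(y,Z_0+\Xi)$ averaged over $\Xi$ and the internal randomness of $f$.

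For any centered $x$ that is jointly Gaussian with $y$,
$$E[x\varphi(y)]=\operatorname{cov}(x,y)\operatorname{var}(y)^{-1}E[y\varphi(y)].$$
Taking $x=\zeta$ shows that $\operatorname{var}(y)^{-1}E[y\varphi(y)]=w/n$. Taking $x=u$ and $x=b$ then gives
$$E[u(\varphi-b)]=\frac{\Sigma w}n,\qquad E[b(\varphi-b)]=\frac{A^2V}n\Big(\frac{1'w}n-1\Big).$$
Apply Bessel's inequality with the coordinates of $\Sigma^{-1/2}u$ and the standardized $b$. Averaging over $(Z_0,\tau)$ yields
$$1-\eta d^2\ge\frac{E\,w'\Sigma w}{nV}+A^2E\Big(\frac{1'w}n-1\Big)^2.\tag{A.16}$$

Write $\mu_s=\mu+\delta$ and $\mu_c=\mu-\delta$. By (A.16), $|\mu-1|\le1/A=o(d^2)$. Also
$$w'\Sigma w\ge\sum_{i\text{ singleton}}w_i^2+k(1+\theta)\sum_{\mathcal C}\bar w_{\mathcal C}^2.$$
Since $1/V=1-d$ and $(1+\theta)/V=1+d$, we obtain
$$\begin{aligned}1-\eta d^2&\ge\frac{1-d}2\mu_s^2+\frac{1+d}2\mu_c^2+\frac12\operatorname{var}\bar w_{\mathcal C}\\&=\mu^2(1-d^2)+(\delta-d\mu)^2+\frac12\operatorname{var}\bar w_{\mathcal C}.\end{aligned}$$
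The last two terms thus sum to at most $(1-\eta+o(1))d^2$. Now $1-\sqrt{1-\eta}>\eta/2$ and $V/T=o(d^2)$. Using (A.15), we conclude that for large $T$
$$\mu_s-\mu_c\ge\eta d,\qquad\operatorname{var}\bar H_{\mathcal C}\le2d^2.\tag{A.17}$$

*Step 3: embedding the input.* Arrange $2T-1$ of the input vectors as columns and divide by $\sqrt2$. Draw $\tau_1,\dots,\tau_{n_1}$, and add independent $\mathcal N(0,\tau_i)$ noise to each entry of row $i$. Call the result $Z^{\rm in}$.

Use $Z^{\rm in}$ as the first $n_1$ rows of the first cohort. Complete that cohort with $G-1$ simulated clusters and $Gk-n_1+k$ simulated singletons. Simulate the other cohorts in full. Under the alternative, the completed array has exactly the law of $Z$ for a placement that includes $\mathcal C$.

Let $Z_{(i)}$ denote row $i$. Define
$$H_i^{\rm in}=E[H_i\mid Z^{\rm in}],\qquad H^\circ(x)=E[H_i\mid Z_{(i)}=x]\ \text{ for a singleton }i,$$
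and
$$D_i=H^\circ(Z_{(i)})-H_i^{\rm in},\qquad i\le n_1.$$

Both terms of $D_i$ are integrals of $2n\zeta_if$ under laws that can be sampled without knowing $\mathcal C$. For $H_i^{\rm in}$, simulate the completion just described. For $H^\circ(x)$, simulate a whole array and replace one singleton row by $x$. In both cases, draw the column index $j$ uniformly.

These integrals define $D$ for every input. The integrands have second moment at most $2n^2$. Polynomially many Monte Carlo draws therefore give $\hat D$ with $\|\hat D-D\|\le1/T$, with probability tending to one.

Steps 4 and 5 work under the alternative.

*Step 4: $D$ is small outside $\mathcal C$.* Fix $i\le n_1$ with $i\notin\mathcal C$, and condition on $Z_{(i)}$. Then $H_i$ is a function of independent blocks, namely the other singleton rows and the clusters. It is symmetric in the singletons of the first cohort, and in the clusters of that cohort.

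The conditional mean of $D_i^2$ is the sum of the variances of those nonconstant terms in the Hoeffding decomposition of $H_i$ that involve only blocks of $Z^{\rm in}$. By symmetry, this sum is unchanged if these blocks are replaced by $n_1-k-1$ singletons and one cluster chosen at random from the first cohort. Any given block is chosen with probability at most $n_1/(Gk)$. So each nonconstant term is included with at most this probability, and
$$ED_i^2\le\frac{n_1}{Gk}EH_i^2\le\frac{CVn_1}N.\tag{A.18}$$

*Step 5: $D$ is large on $\mathcal C$.* The exponential law is memoryless. So the row of a clustered unit has the law of a singleton row conditioned on $\tau_i>\rho$. Its density with respect to the singleton law is therefore at most $e^{\rho(\log T)^4}=1+o(1)$. For $i\in\mathcal C$, it follows that $EH^\circ(Z_{(i)})^2\le8V$ and, by Cauchy–Schwarz,
$$|EH^\circ(Z_{(i)})-\mu_s|^2\le4V\big(e^{\rho(\log T)^4}-1\big)=o(d^2).$$

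Given $\tau$, two rows in $\mathcal C$ consist of i.i.d. Gaussian pairs with correlation at most $2\rho$. By the Hermite expansion, functions of the two rows have conditional correlation at most $2\rho$. The conditional mean of $H^\circ(Z_{(i)})$ depends only on $\tau_i$, so these means are independent across $i$. Hence
$$\operatorname{var}\Big(\frac1k\sum_{i\in\mathcal C}H^\circ(Z_{(i)})\Big)\le8V\Big(\frac1k+2\rho\Big)=o(d^2).$$
This average is therefore $\mu_s+o_P(d)$.

By (A.17), the average of $H_i^{\rm in}$ over $\mathcal C$ has mean $\mu_c\le\mu_s-\eta d$ and variance at most $2d^2$. By Cantelli's inequality, it is at most $\mu_c+\eta d/4$ with probability at least $\eta^2/33$.

Finally, $ED_i^2\le CV$ for $i\in\mathcal C$. With (A.18), this gives $E\|D\|^2\le CV(n_1^2/N+k)$. By Markov's inequality, with probability at least $\eta^2/33-o(1)$,
$$1_{\mathcal C}'\hat D\ge k\eta d/2,\qquad\|\hat D\|^2\le V(n_1^2/N+k)\log T.\tag{A.19}$$

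*Step 6: the test.* Let $x_1,\dots,x_T$ be unused input vectors. Reject when
$$\frac1T\sum_{t=1}^T(\hat D'x_t)^2>\Big(1+\frac{\log T}{\sqrt T}\Big)\|\hat D\|^2.$$
Under the null, given $\hat D$, the left side is distributed as $\|\hat D\|^2\chi_T^2/T$. The standard chi-squared tail bound gives (i).

Under the alternative, this distribution is multiplied by $1+\Delta$, where $\Delta=2\rho(1_{\mathcal C}'\hat D)^2/\|\hat D\|^2$. Since $k\rho/V=2d$, on the event (A.19) we have, by (A.13),
$$\Delta\ge\frac{\eta^2d^3}{\{n_1^2/(Nk)+1\}\log T}\ge T^{-1/2+c/2}.$$
On that event the test rejects with probability tending to one. This proves (ii). □

### A.6. From planted cliques to Gaussian samples

Fix $c\in(0,1/10)$. Put $n_2=\lfloor T^{1+2c}\rfloor$, $q=\lfloor T^c\rfloor$ and $T'=\lfloor n_2/q\rfloor$.

**Lemma A.6.** *Let $n_1\le N$ and $1\le k_2\le\sqrt{n_2}$. There are a constant $\mu_0=\mu_0(c,\gamma)>0$ and a randomized polynomial-time map from binary $n_1\times n_2$ matrices to $3T$ vectors in $\mathbb R^{n_1}$ with the following properties.*

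*(i) A Bernoulli$(1/2)$ matrix is mapped to i.i.d. $\mathcal N(0,I)$ vectors.*

*(ii) Suppose ones are planted on a row set $\mathcal C$ and on $k_2$ uniformly chosen columns. With probability tending to one over these columns, the conditional law of the output is within $o(1)$ in total variation of i.i.d. $\mathcal N(0,I+2\rho_l1_{\mathcal C}1_{\mathcal C}')$. Here*
$$\rho_l=\frac{\mu_0^2\,l}{2qT'},$$
*and $l=(1+o(1))k_2$ is an integer determined by the planted columns.*

**Proof.** Let $\phi$ now be the $\mathcal N(0,1)$ density. Choose a fixed integer $j_0$ with $Nn_2q^{-j_0/2}\to0$. Let $h$ be the function that is a polynomial of degree at most $j_0$ on $[-1,1]$, is zero elsewhere, and satisfies
$$\int x^jh(x)\phi(x)\,dx=\int x^j\{\phi(x-\mu_0)-\phi(x)\}\,dx,\qquad0\le j\le j_0.$$
This linear system has a nonsingular Gram matrix, and its right side tends to zero with $\mu_0$. Fix $\mu_0>0$ so small that $|h|\le1$.

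Replace each one by a draw from $(1+h)\phi$, and each zero by a draw from $(1-h)\phi$. Unplanted entries become exactly $\mathcal N(0,1)$. Split the columns into $T'$ groups of $q$, discarding the remainder. Replace each group by its sum divided by $\sqrt q$. Multiply on the right by a uniformly random orthogonal matrix, and keep the first $3T$ columns. This gives (i).

For (ii), let $a_j$ count the planted columns in group $j$, and put $l=\sum_ja_j^2$. The probability that some $a_j\ge3$ is at most $T'(qk_2/n_2)^3\to0$. The expected number of planted pairs sharing a group is $O(k_2^2q/n_2)=o(k_2)$. The expected number of discarded planted columns is also $o(k_2)$. So $l=(1+o_P(1))k_2$. Condition on planted columns with all $a_j\le2$.

Change the planted entries, one at a time, to $\mathcal N(\mu_0,1)$ variables. Each enters the output only through its sum with $q-2$ independent standard normals. Forming this sum and standardizing it multiplies the $j$th Hermite coefficient of the density ratio with respect to $\phi$ by $(q-1)^{-j/2}$.

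The ratios $1+h$ and $e^{\mu_0x-\mu_0^2/2}$ lie in $L^2(\phi)$ and have equal coefficients through order $j_0$. So each change costs at most $Cq^{-j_0/2}$ in total variation. There are at most $Nn_2$ changes, and their total cost is $o(1)$.

After the changes, the output is $\mu_0\sqrt{l/q}\,1_{\mathcal C}z'$ plus independent standard normal noise. Here $z$ consists of the first $3T$ coordinates of a uniform unit vector in $\mathbb R^{T'}$. By Diaconis and Freedman (1987), the total variation distance between the law of $\sqrt{T'}z$ and $\mathcal N(0,I_{3T})$ is at most $2(3T+3)/(T'-3T-3)$. This tends to zero, which proves (ii). □

### A.7. Proofs of Theorems 4.2–4.4

**Lemma A.7.** *Assume Hypothesis BPC. Let $\theta^*=\theta_0T^{\nu'}$, with $0<\theta_0<\kappa_0-1$, $0\le\nu'\le\nu$ and $\nu'<\alpha-1/2$. Every polynomial-time estimator has $\mathcal R(\hat\beta;\psi(1+\theta^*))\ge1$.*

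**Proof.** Suppose instead that this risk is below $1-2\eta$ for some $\eta>0$. Choose $c\in(0,1/10)$ with $\nu'+1/2+2c<\alpha$ and $1+3\nu'+10c<\gamma$. With $n_2$ as in Section A.6, put
$$k_2=\lfloor\sqrt T\rfloor,\qquad k=\lfloor\theta^*/\rho_{k_2}\rfloor\asymp T^{\nu'+1/2+2c},\qquad n_1=\lceil k^2T^c\rceil.$$
Hypothesis BPC applies to these sizes with $k_1=k$.

With probability tending to one, the integer $l$ of Lemma A.6 lies in a deterministic set of candidates, all of the form $(1+o(1))k_2$. For a candidate $l$, take $\rho=\rho_l$. Then $\theta=k\rho=(1+o(1))\theta^*$, and $d$ is bounded away from zero. For large $T$ we have $k\le m$ and $1+\theta+\varepsilon\le\kappa$. Conditions (A.13) hold, because
$$V\rho\asymp T^{\nu'-1/2-2c},\qquad n_1\asymp T^{1+2\nu'+5c},\qquad\frac{n_1^2}{kT^{1/2-c}}\asymp T^{1+3\nu'+9c}.$$
Lemma A.4, with $A\to\infty$ slowly, gives (A.14). All of this holds along every sequence of candidates, and hence uniformly over them.

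Apply the map of Lemma A.6 to the binary matrix. Run the test of Proposition A.1 for every candidate, and reject if any test rejects. There are polynomially many candidates, so the size tends to zero. The test for the true $l$ gives power at least $\eta^2/40-o(1)$. This contradicts Hypothesis BPC. □

**Proof of Theorems 4.2 and 4.3.** Proposition 4.1 and the conditional Jensen inequality give $\mathcal R(\hat\beta(\Omega);\psi(K))\le1$. By Lemma A.3, the three working covariances have
$$K=\kappa,\qquad K=T^{(\alpha-1/2)_++o(1)},\qquad K=T^{(\alpha-1)_++o(1)},$$
respectively. The second tends to one if $\alpha<1/2$, and the third if $\alpha<1$. Using $\Omega=I$ whenever the other value exceeds $\kappa$ proves all the upper bounds.

Section A.3 showed that $\mathcal R(\hat\beta)\ge1$ for every estimator, and hence $\mathcal E(\hat\beta)\ge0$. For the remaining bounds in Theorem 4.2, take $\nu'=0$ in Lemmas A.5 and A.7. They give $\mathcal R(\hat\beta)\ge\psi(1+\theta_0)$, and we let $\theta_0\uparrow\kappa-1$.

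For Theorem 4.3, note that $\psi(1+\theta_0T^{\nu'})\asymp T^{\nu'}$. So each lemma gives $\mathcal E(\hat\beta)\ge\nu'$ for the estimators it covers. In Lemma A.5, take $\nu'=\min\{\nu,\alpha-1\}$ when $\alpha\ge1$. In Lemma A.7, let $\nu'\uparrow\min\{\nu,\alpha-1/2\}$ when $\alpha>1/2$. □

**Proof of Theorem 4.4.** Suppose a polynomial-time estimator has $\mathcal R(\hat\beta)\le1$. Then there are sequences $A\to\infty$, with $A\le\log T$, and $0\le\delta_T\to0$ such that
$$\sup_{\mathcal P_T}E\min\{\mathcal I(\hat\beta-\beta)^2,\ 8A^4\}\le1+\delta_T.$$
Choose $c\in(0,1/10)$ with $1/2+c<\alpha$ and $1+5c<\gamma$. Let $t_T\downarrow0$ so slowly that $\delta_T+1/A=o(t_T^4)$.

Consider the planted clique problem with $2n_2$ vertices and clique size $2\lfloor t_T\sqrt{n_2}\rfloor=o(\sqrt{n_2})$. The edges between the two halves of the vertex set form a binary matrix with $n_1=n_2$. Under the alternative it contains a uniformly placed $k\times k_2$ submatrix of ones, where both $k$ and $k_2$ are $(1+o_P(1))t_T\sqrt{n_2}$.

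Apply Lemma A.6. With probability tending to one, $(k,l)$ lies in a deterministic set of polynomially many candidates, all with $k,l=(1+o(1))t_T\sqrt{n_2}$. For each candidate,
$$\theta=k\rho_l=(1+o(1))\mu_0^2t_T^2/2,\qquad d\asymp t_T^2.$$
Since $t_T^4\ge1/\log T$ for large $T$, the choice of $c$ gives (A.13) and $k\le m$. We also have $1+\theta+\varepsilon\le\kappa$, $Ad^2\to\infty$ and $\varepsilon=o(d^2)$.

Because $\psi(1+\theta)=1/(1-d^2)\le2$, Lemma A.4 yields
$$\frac nVE(f-b)^2\le(1+\varepsilon)(1+\delta_T)(1-d^2)+\frac CA\le1-\frac{d^2}2$$
for large $T$. This is (A.14) with $\eta=1/2$. As in Lemma A.7, run the test of Proposition A.1 for every candidate. The resulting test has size $o(1)$ and power at least $1/160-o(1)$, which contradicts Hypothesis PC. □
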